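\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\ReLU}{{\rm ReLU}}

\begin{document}

\title[Minimum width for global universality]{Minimum width for the global universality of the deep neural network with the $k$-rectified linear unit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how narrow deep neural networks can be if they are to approximate, in the norm $\sup_{x\in\R^n}|f(x)|/(1+|x|^k)$, every function $f$ for which $f/(1+|\cdot|^k)$ extends continuously to the sphere at infinity. The networks themselves are not required to have such an extension. For the $k$-rectified linear unit with $k\ge2$, the minimum width lies between $\max(2n,\sqrt k)$ and $\max(2n,n+k+3)$. Hence it equals $2n$ when $n\ge k+3$, and it tends to infinity with $k$ already on the real line, although width $n+2$ suffices on compact sets for every $k$. For $k=1$, the minimum width is exactly $2n$ in every dimension and for every $1$-sigmoidal activation function.
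\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to find out how far depth can replace width in the global universality theorem of Hatano, Ikeda, Ishikawa and Sawano \cite{HIIS22}. All functions and coefficients are real. For $k\in{\mathbb N}$, write
\[
t_+:=\max(t,0),\qquad \ReLU^k(t):=(t_+)^k,\qquad \ReLU:=\ReLU^1 .
\]
Following \cite{MM92}, we call a continuous function $\sigma:\R\to\R$ $k$-sigmoidal if $\sigma(t)/t^k$ tends to $0$ as $t\to-\infty$ and to $1$ as $t\to\infty$.

Let $\overline{\R^n}$ be the union of $\R^n$ and the sphere $S^{n-1}$ at infinity, identified with the closed unit ball through $x\mapsto x/(1+|x|)$. For $f\in C(\R^n)$ we put
\[
\|f\|_{\Y_k}:=\sup_{x\in\R^n}\frac{|f(x)|}{1+|x|^k}\in[0,\infty],
\]
and we define
\[
\Y_k(\R^n):=\left\{f\in C(\R^n)\,:\,\frac f{1+|\cdot|^k}\text{ extends continuously to }\overline{\R^n}\right\}.
\]
The restriction of this extension to $S^{n-1}$ is denoted by $f_\infty$. For $n=1$ this is the space of \cite{HIIS22}, where it is proved that two-layer networks with any $k$-sigmoidal activation function are dense in $\Y_k(\R)$. The case of $\ReLU$ goes back to \cite{HIIS20}.

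The width of those networks grows with the accuracy. On compact sets this can be avoided by adding layers, and one may hope to improve the global theorem in the same way. Denote by $N^{w,L}_\sigma(\R^n)$ the set of functions
\[
g=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1:\R^n\to\R,
\]
where the maps $A_j$ are affine, $\sigma$ acts coordinatewise, and each of the $L$ hidden layers has at most $w$ neurons. Put $N^w_\sigma(\R^n):=\bigcup_{L\ge1}N^{w,L}_\sigma(\R^n)$. For a $k$-sigmoidal function $\sigma$, the minimum width for global universality is
\[
w_\sigma(n):=\inf\left\{w\in{\mathbb N}\,:\,\inf_{g\in N^w_\sigma(\R^n)}\|f-g\|_{\Y_k}=0\text{ for all }f\in\Y_k(\R^n)\right\}.
\]
The depth and the size of the parameters are unrestricted, and $g$ need not belong to $\Y_k(\R^n)$; see Remark \ref{rem:member}. We can now state the main theorem.

\begin{theorem}\label{thm:main}
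Let $n\ge1$ and $k\ge2$. Then
\[
\max\left(2n,\frac{1+\sqrt{4k+1}}2\right)\le w_{\ReLU^k}(n)\le\max(2n,n+k+3).
\]
In particular, $w_{\ReLU^k}(n)=2n$ whenever $n\ge k+3$.
\end{theorem}

The two lower bounds have different causes. With fewer than $2n$ neurons, the first layer identifies points that are far apart. The bound in $k$ comes from the later layers. Each of them raises its inputs to the $k$th power, while the output may grow only like $|x|^k$. Almost all of the growth must therefore cancel, and a short sum of $k$th powers of polynomials does not allow this. For the upper bound we cancel the growth of just one quantity, which measures the size of $x$. The remaining information is kept in ratios of neurons whose growth is left unchecked. This is why the cost is $n+k$ rather than $nk$. For $k\ge2$ and $n<k+3$ we do not determine the exact value, and for fixed $n$ a gap between the orders $\sqrt k$ and $k$ remains.

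Theorem \ref{thm:main} should be set against the situation on compact sets, where the width does not depend on $k$.

\begin{theorem}[Hanin and Sellke; Kidger and Lyons]\label{thm:compact}
Let $K\subset\R^n$ be compact.
\begin{enumerate}
\item[(1)] {\rm\cite[Theorem 1]{HS17}} The set $N^{n+1}_{\ReLU}(\R^n)$ is dense in $C(K)$.
\item[(2)] {\rm\cite[Proposition 4.9]{KL20}} Let $\sigma$ be a continuous nonpolynomial function which is continuously differentiable at some point, with nonzero derivative there. Then $N^{n+2}_\sigma(\R^n)$ is dense in $C(K)$.
\end{enumerate}
\end{theorem}

The minimum width for $\ReLU$ in $L^p(\R^n)$, $1\le p<\infty$, is $n+1$ \cite{PYLS21}. See \cite{CW26} for recent work on vector-valued functions on compact sets. When the width is unrestricted, approximation on $\R^n$ has been studied in the supremum norm \cite{vN24}, in weighted spaces whose elements are negligible against the weight at infinity \cite{CST23,NS24}, and for positively homogeneous functions \cite{BHK23}. We know of no earlier result on the minimum width for $\Y_k$.

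Our lower bounds build on two earlier ideas. Puthawala et al.\ \cite{PKLDH22} showed that an injective $\ReLU$ layer on $\R^n$ needs $2n$ neurons; Lemma \ref{lem:first} is a quantitative form of their count. Lemma \ref{lem:wronskian} is the Wronskian argument that Newman and Slater \cite{NS79} used for Waring's problem for polynomials. Finkel et al.\ \cite{FRWY24} applied that argument to find the dimension of the set of polynomial networks with a fixed architecture.

For $k=1$ we have a complete answer. It covers $\ReLU$, softplus, ELU, GELU and SiLU.

\begin{theorem}\label{thm:one}
If $\sigma$ is $1$-sigmoidal, then $w_\sigma(n)=2n$ for all $n\ge1$.
\end{theorem}

Finally, when $k$ is large compared with the width, we can compute the error of deep networks exactly.

\begin{theorem}[Distance from deep narrow networks]\label{thm:distance}
Let $n,w\ge1$ and $k\ge w(w-1)+2$. Then for all $f\in\Y_k(\R^n)$,
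\[
\inf\left\{\|f-g\|_{\Y_k}\,:\,g\in N^{w,L}_{\ReLU^k}(\R^n),\ L\ge2\right\}\ge\max_{S^{n-1}}|f_\infty|.
\]
Equality holds if in addition $w\ge n+2$.
\end{theorem}

For example, if $k\ge w(w-1)+2$, then no network of width $w$ with two or more hidden layers approximates the single neuron $\ReLU^k$ in $\Y_k(\R)$ better than the zero function does.

\begin{remark}\label{rem:member}
If $k=1$, or if $n=1$ and $\sigma=\ReLU^k$, then every network $g$ with $\|g\|_{\Y_k}<\infty$ belongs to $\Y_k(\R^n)$. If $n,k\ge2$, the radial limits of the networks that we construct may depend discontinuously on the direction. Our lower bounds remain true if one requires $g\in\Y_k(\R^n)$.
\end{remark}

\begin{remark}
We show in Section \ref{s:distance} that, for every $k$, the set $N^{n+2}_{\ReLU^k}(\R^n)$ approximates each function in $C_{\rm c}(\R^n)$ uniformly on $\R^n$. Thus width $n+2$ suffices in every Banach lattice of functions on $\R^n$ which contains the constants and in which $C_{\rm c}(\R^n)$ is dense. Any further width needed for $\Y_k$ is due to the boundary values $f_\infty$.
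\end{remark}

\section{Proof of Theorem \ref{thm:main}}

The lower bounds require three lemmas. The choice of signs in the first proof is due to Bang \cite{Bang51}.

\begin{lemma}\label{lem:first}
Let $\sigma=\ReLU^k$, or let $k=1$ and let $\sigma$ be $1$-sigmoidal. If the first hidden layer of a network $g$ on $\R^n$ has at most $2n-1$ neurons, then
\[
\bigl\|g-|\cdot|^k\bigr\|_{\Y_k}\ge\frac1{24n^2},
\]
whatever the number and the widths of the other layers are.
\end{lemma}

\begin{proof}
Put $m=2n-1$. Take unit vectors $a_1,\dots,a_m$ such that each nonzero weight vector of the first layer is a positive multiple of one of them. Choose signs $\epsilon_i$ maximizing the length of $u=\sum_i\epsilon_ia_i$. From $|u-2\epsilon_ia_i|\le|u|$ we get $\epsilon_ia_i\cdot u\ge1$. Thus $|a_i\cdot u|\ge1$ for all $i$, and $1\le|u|\le m$.

Replacing $u$ by $-u$ if necessary, we may assume that $I=\{i:a_i\cdot u>0\}$ has at most $n-1$ elements. Choose a unit vector $e$ orthogonal to all $a_i$, $i\in I$, with $e\cdot u\ge0$. Let $0<t<1$ and $v=u+te$. Then $a_i\cdot u=a_i\cdot v$ for $i\in I$, while both numbers are negative for $i\notin I$. We claim that
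\begin{equation}\label{eq:collision}
g(Ru)-g(Rv)=o(R^k)\qquad(R\to\infty).
\end{equation}
If $\sigma=\ReLU^k$, the first layer takes the same value at $Ru$ and $Rv$ for large $R$. If $\sigma$ is $1$-sigmoidal, then $z_R/R\to z$ implies $\sigma(z_R)/R\to z_+$. Hence $g(Rx)/R$ converges pointwise to the $\ReLU$ network with the same weights and no biases, whose first layer takes the same value at $u$ and $v$. This proves \eqref{eq:collision}.

Let $\varepsilon=\|g-|\cdot|^k\|_{\Y_k}$. By \eqref{eq:collision}, $|v|^k-|u|^k\le\varepsilon(|v|^k+|u|^k)$. Moreover $|v|^2/|u|^2\ge1+t^2/m^2$. Letting $t\to1$ and writing $q=\sqrt{1+m^{-2}}\le\sqrt2$, we obtain
\[
\varepsilon\ge\frac{q^k-1}{q^k+1}\ge\frac{q-1}{q+1}=\frac1{m^2(q+1)^2}\ge\frac1{24n^2}.\qedhere
\]
\end{proof}

The next lemma limits the cancellation in one layer. It is classical in substance \cite{NS79}, and we prove the form that we need.

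\begin{lemma}\label{lem:wronskian}
Let $1\le m\le k$, and let $p_1,\dots,p_m$ be nonconstant polynomials in one variable whose $k$th powers are linearly independent. Let $d=\max_i\deg p_i$, and let $q=\sum_ic_ip_i^k$ with all $c_i\ne0$. Then
\[
\deg q\ge kd-\binom m2(2d-1).
\]
\end{lemma}

\begin{proof}
We may assume $\deg p_1=d$. The Wronskian $W=W(p_1^k,\dots,p_m^k)$ is a nonzero polynomial, and its $i$th column is divisible by $p_i^{k-m+1}$. On the other hand, $c_1W=W(q,p_2^k,\dots,p_m^k)$. Therefore
\[
(k-m+1)\sum_{i=1}^m\deg p_i\le\deg W\le\deg q+k\sum_{i=2}^m\deg p_i-\binom m2 .
\]
It follows that $\deg q\ge kd-(m-1)\sum_i\deg p_i+\binom m2\ge kd-m(m-1)d+\binom m2$.
\end{proof}

\begin{lemma}\label{lem:degree}
Let $k\ge2$, and assume $\kappa:=k-w(w-1)\ge1$. Define
\[
d_0=1,\qquad d_L=\kappa d_{L-1}+\binom w2\quad(L\ge1).
\]
Then each $g\in N^{w,L}_{\ReLU^k}(\R)$ agrees near $+\infty$ with a polynomial which is constant or has degree at least $d_L$. Moreover $d_L\ge L+1$, and $d_L>k$ if $\kappa\ge2$ and $L\ge2$.
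\end{lemma}

\begin{proof}
We use induction on $L$, where $L=0$ stands for affine functions. Write $g=c_0+\sum_{i=1}^wc_i\ReLU^k(g_i)$, where each $g_i$ has $L-1$ hidden layers. Near $+\infty$, each $\ReLU^k(g_i)$ is constant or equals $p_i^k$ for a polynomial $p_i$ of degree at least $d_{L-1}$. Hence $g$ equals there a constant plus a linear combination $q$ of these powers.

Suppose $q\ne0$. Passing to a linearly independent subfamily and dropping zero coefficients, we can apply Lemma \ref{lem:wronskian} with some $m\le w\le k$ and $d\ge d_{L-1}$. This gives
\[
\deg q\ge kd-\binom w2(2d-1)=\kappa d+\binom w2\ge d_L .
\]

The sequence $d_L$ increases strictly, because $\binom w2\ge1$ if $w\ge2$, and $\kappa=k\ge2$ if $w=1$. Thus $d_L\ge L+1$. If $\kappa\ge2$, then $d_2\ge2d_1=k+\kappa>k$.
\end{proof}

We turn to the lemmas for the upper bound. In the rest of this section $\sigma=\ReLU^k$, and networks may have several outputs. Since consecutive affine maps merge, a composition of networks of width $w$ has width $w$. If two networks of equal depth run side by side, their widths add. We put
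\begin{equation}\label{eq:ry}
r(x)=1+\sum_{i=1}^n\bigl(\sigma(x_i)+\sigma(-x_i)\bigr),\qquad y(x)=\bigl(\sigma(x_i)-\sigma(-x_i)\bigr)_{i=1}^n .
\end{equation}
One layer of $2n$ neurons computes $(r,y)$, and $1\le r(x)\le n(1+|x|^k)$. Let $|\cdot|_1$ be the $\ell^1$-norm on $\R^n$, and let $K$ be its closed unit ball.

\begin{lemma}\label{lem:homog}
Let $k\ge1$.
\begin{enumerate}
\item[(1)] For each $f\in\Y_k(\R^n)$ there is $F\in C(K)$ such that $f=r\,F(y/r)$.
\item[(2)] Let $G\in N^{m,L}_\sigma(\R^n)$. Then a network of width $m+1$ computes the map
\[
(t,z)\in(0,\infty)\times\R^n\mapsto\bigl(t^{k^L},\,t^{k^L}G(z/t)\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The map $y/r=y/(1+|y|_1)$ is a bijection from $\R^n$ onto the interior of $K$. It extends continuously to $\overline{\R^n}$, with the value $y(\theta)/|y(\theta)|_1$ at $\theta\in S^{n-1}$. The extension is a bijection onto $K$, hence a homeomorphism. It remains to note that $r/(1+|\cdot|^k)$ extends to a positive continuous function on $\overline{\R^n}$.

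(2) For $\lambda>0$ we have $\sigma(\lambda)=\lambda^k$ and $\sigma(a\cdot\lambda v+b\lambda)=\lambda^k\sigma(a\cdot v+b)$. Thus, if a layer of $G$ sends $v$ to $v'$, a layer with one more neuron sends $(\lambda,\lambda v)$ to $(\lambda^k,\lambda^kv')$. We apply this $L$ times, starting from $\lambda=t$ and $v=z/t$. In the output map, the bias is likewise multiplied by the extra coordinate.
\end{proof}

The factor $t^{k^L}$ must now be removed uniformly in $t\ge1$. We use the function
\begin{equation}\label{eq:phi}
\phi(t)=\sigma(1-\sigma(t)).
\end{equation}
It equals $1$ for $t\le0$, decreases strictly on $[0,1]$, and equals $0$ for $t\ge1$.

\begin{lemma}\label{lem:division}
For all $B,\delta>0$ there is $D\in N^4_\sigma(\R^2)$ such that
\[
|D(\lambda,\lambda s)-s|\le\delta\qquad(\lambda\ge1,\ |s|\le B).
\]
\end{lemma}

\begin{proof}
After a linear change of the input and an affine change of the output, it suffices to treat $s\in[0,1]$. Fix $J\in{\mathbb N}$, and put $t_j=j/J$ and $m_j=k^{2j-2}$. We use $2J$ layers. The first two neurons apply $\sigma$ repeatedly to the two inputs. Hence $\lambda^{m_j}$ and $(\lambda s)^{m_j}$ are available to layer $2j-1$. In layers $2j-1$ and $2j$, the third neuron computes
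\[
\phi_j=\phi\left(\frac{t_j^{m_j}\lambda^{m_j}-(\lambda s)^{m_j}}{t_j^{m_j}-t_{j-1}^{m_j}}\right)\in[0,1]\qquad(j=1,\dots,J).
\]
If $s\ge t_j$, then $\phi_j=1$. If $s\le t_{j-1}$, then $\phi_j=0$, since $\lambda\ge1$. Thus $J^{-1}\sum_j\phi_j$ differs from $s$ by at most $1/J$.

The fourth neuron stores the partial sums of $J^{-1}\sum_j\phi_j$, which lie in $[0,1]$. As in \cite{KL20}, it passes them on by means of $\iota_h(t)=(\sigma(1+ht)-1)/(kh)$. Choose $h>0$ so small that $|\iota_h(t)-t|\le1/(2J^2)$ on $[-1,2]$. By induction over the $2J$ layers, the stored value stays in $[-1,2]$ and its error is at most $1/J$. The total error is at most $2/J$, and we take $J$ large.
\end{proof}

The last lemma rests on finite differences of $t^k$, as does \cite[Lemma 2.2]{HIIS22}. Exact representations of the identity and of products by $\ReLU^k$ networks are known \cite{LTY19}; here we need to keep track of the width. For $k\ge2$, let
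\[
\rho(s)={\rm sgn}(s)|s|^{k(k-1)},
\]
which is a homeomorphism of $\R$.

\begin{lemma}\label{lem:product}
Let $k\ge2$.
\begin{enumerate}
\item[(1)] One layer of $k$ neurons computes the identity on $[0,\infty)$.
\item[(2)] For each $B>0$ there is $P\in N^{k+2}_\sigma(\R^2)$ such that $P(t,s)=t\rho(s)$ for all $t\ge1$ and $|s|\le B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) This follows from
\[
\sum_{j=0}^{k-1}(-1)^{k-1-j}\binom{k-1}j(t+j)^k=k!\left(t+\frac{k-1}2\right).
\]

(2) Put $c_j=(-1)^j\binom kj$, so that $\sum_{j=0}^kc_jj^m=0$ for $0\le m\le k-1$. The map
\[
\Phi:\R^{k+1}\to\R^{k-1},\qquad\Phi(a)=\Bigl(\sum_{j=0}^kc_ja_j^m\Bigr)_{m=1}^{k-1},
\]
vanishes at $(0,1,\dots,k)$. Its Jacobian matrix there is a Vandermonde matrix up to nonzero factors in the rows and columns, so it has rank $k-1$. Hence there are $\eta>0$ and $a^\pm\in\R^{k+1}$ with $\Phi(a^\pm)=(0,\dots,0,\pm\eta)$. By the binomial theorem,
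\[
\sum_{j=0}^kc_j(t+a_j^\pm z)^k=\pm k\eta\,tz^{k-1}+\beta_\pm z^k
\]
for some constants $\beta_\pm$. Adding a constant $\tau$ to all entries of $a^\pm$ amounts to replacing $t$ by $t+\tau z$. We may therefore assume $\beta_\pm=0$.

The first layer of $P$ passes on $t$ by (1) and computes $z_\pm=\sigma(\pm s)$. The second layer computes
\[
\frac1{k\eta M}\sum_{j=0}^kc_j\,\sigma\bigl(Mt+a_j^+z_++a_j^-z_-\bigr),\qquad M=B^k\max_{j,\pm}|a_j^\pm|.
\]
All arguments of $\sigma$ here are nonnegative, and at least one of $z_+$ and $z_-$ is zero. Hence the value is $t(z_+^{k-1}-z_-^{k-1})=t\rho(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $|\cdot|^k\in\Y_k(\R^n)$, Lemma \ref{lem:first} gives $w_\sigma(n)\ge2n$.

For the second lower bound, we must rule out every width $w$ with $w(w-1)<k$. Consider a network of width $w$ on $\R$. Suppose that the inputs of its $\ell$th layer are polynomials of degree at most $k^{\ell-1}$ on each of $p$ intervals covering $\R$. Cutting at their isolated zeros, we see that the outputs are polynomials of degree at most $k^\ell$ on each of at most $p(1+wk^{\ell-1})$ intervals. Consequently there is $M=M(k,w)$ such that every function in $N^{w,L}_\sigma(\R)$ with $L<k$ changes sign at most $M$ times.

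Choose $h\in C([0,\infty))$ with $h(j)=(-1)^j$ for $j=0,\dots,M+1$ and $h=1$ near $\infty$. Then $f(x)=(1+|x|^k)h(|x|)$ belongs to $\Y_k(\R^n)$. Suppose that $\|f-g\|_{\Y_k}<1$ for some $g\in N^{w,L}_\sigma(\R^n)$, and put $g_1(t)=g(t,0,\dots,0)$. Near $+\infty$, the quotient $g_1(t)/t^k$ lies between two positive constants. Lemma \ref{lem:degree} then gives $L+1\le d_L\le k$. But $(-1)^jg_1(j)>0$ for $j=0,\dots,M+1$, which contradicts the choice of $M$.

It remains to prove the upper bound. Let $f\in\Y_k(\R^n)$ and $\varepsilon>0$. Write $f=rF(y/r)$ by Lemma \ref{lem:homog}, and put $H=\rho^{-1}\circ F$ and $B=\max_K|H|+2$. Choose $\delta\in(0,1)$ such that $|\rho(s)-\rho(s')|\le\varepsilon$ whenever $s,s'\in[-B,B]$ and $|s-s'|\le2\delta$. Theorem \ref{thm:compact}(2) provides $G\in N^{n+2,L}_\sigma(\R^n)$, for some $L$, with $|G-H|\le\delta$ on $K$. We compose four networks.
\begin{enumerate}
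\item[(i)] With width $2n$, compute $(r,y)$ by \eqref{eq:ry}.
\item[(ii)] With width $n+3$, compute $\lambda=r^{k^L}\ge1$ and $\lambda G(y/r)$ by Lemma \ref{lem:homog}(2). Alongside, pass on $r$ with $k$ neurons per layer by Lemma \ref{lem:product}(1).
\item[(iii)] With width $4$, compute $s=D(\lambda,\lambda G(y/r))$ by Lemma \ref{lem:division}, again passing on $r$ with $k$ more neurons. Then $|s-H(y/r)|\le2\delta$, and so $|s|\le B$.
\item[(iv)] With width $k+2$, compute $g=P(r,s)=r\rho(s)$ by Lemma \ref{lem:product}(2).
\end{enumerate}
The width of $g$ is at most $\max(2n,n+k+3)$, and on all of $\R^n$,
\[
|f-g|=r\,|\rho(H(y/r))-\rho(s)|\le n\varepsilon(1+|x|^k).
\]
Thus $\|f-g\|_{\Y_k}\le n\varepsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:one}}

Lemma \ref{lem:homog} costs one extra neuron, which we cannot afford when $n=1$. That case needs a separate construction. Below, piecewise linear functions are continuous and have finitely many pieces.

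\begin{lemma}\label{lem:two}
The set $N^2_{\ReLU}(\R)$ is dense in $\Y_1(\R)$.
\end{lemma}

\begin{proof}
In this proof, a network is a $\ReLU$ network of width $2$ or an affine map. A \emph{chain} is the graph in $\R^2$ of a convex piecewise linear function with at least one corner. Its edges are two rays and finitely many segments, with strictly increasing slopes.

Given a nonvertical line and a vector $e$ not parallel to it, the \emph{fold} $\pi$ fixes the points above the line and projects all other points onto the line along $e$. Let $\alpha$ be the height above the line, and let $\beta$ be a nonzero linear form with $\beta(e)=0$. In these affine coordinates, $\pi(\alpha,\beta)=(\alpha_+,\beta)$. Hence one layer of two neurons computes $\pi$ on any set where $\beta$ is bounded below.

\emph{Step 1.} We claim that for the graph $\Gamma$ of any such convex function $\psi$, there is a network $\gamma(t)=(\xi(t),\psi(\xi(t)))$ with $\xi:\R\to\R$ nondecreasing and surjective.

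If $\Gamma$ has a single corner $A$, take $\gamma(t)=A+t_+e_1+(-t)_+e_2$, where $e_1$ and $e_2$ are the directions of the right and left rays. Otherwise, take a bounded edge $[A,B]$ and prolong its two neighbors until they meet at a point $D$. This gives a chain $\Gamma'$ with fewer corners. The fold onto the line $AB$ along $A-D$ collapses $[A,D]$ to $A$, maps $[D,B]$ onto $[A,B]$, and fixes the rest of $\Gamma'$. Since $A-D$ is parallel to an edge of $\Gamma'$, we can take $\beta$ bounded below on $\Gamma'$. The claim follows by induction.

\emph{Step 2.} Fix $T>0$. Call a sequence $(v_0,\dots,v_m)$, $m\ge1$, admissible if it alternately rises and falls strictly, $|v_0|=|v_m|=T$, and $v_1,\dots,v_{m-1}$ are distinct points of $(-T/3,T/3)$. We claim that for each admissible sequence there are a chain $\Gamma$ with $m+1$ corners and a network $G:\R^2\to\R$ with the following properties: $G$ is affine on each edge, takes the values $v_0,\dots,v_m$ at the corners from left to right, and tends to ${\rm sgn}(v_0)\infty$ along the left ray and to ${\rm sgn}(v_m)\infty$ along the right ray.

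For $m=1$, take the graph of $\max(|x|,1)$ and $G(x,y)=v_1x$. For $m=2$ we have $v_0=v_2$, and we take the graph of $\max(|x|,2|x|-1)$ and $G(x,y)=v_1+(v_0-v_1)y$.

Let $m\ge3$, and choose $i$ minimizing $|v_{i+1}-v_i|$. Then $1\le i\le m-2$. The numbers $(a,c,d,b)=(v_{i-1},v_i,v_{i+1},v_{i+2})$ satisfy $a<d<c<b$ or $a>d>c>b$. Deleting $c$ and $d$ leaves an admissible sequence. Take $\Gamma$ and $G$ for it by induction, and let $[A,B]$ be the edge on which $c$ and $d$ are to be inserted, so that $G(A)=a$ and $G(B)=b$.

We use the following operation twice. Given a bounded edge of a chain and a point $Q$ on the line containing it, choose an interior point of the edge other than $Q$ and push it slightly downward to a point $E$. This gives a chain with one more corner. The fold onto the old line along $Q-E$ sends $E$ to $Q$, is affine on the two new edges, and fixes all other edges. If the push is small, the slope $\mu$ of $Q-E$ is close to that of the old edge, so it lies strictly between the slopes of the two rays. Then $\beta(x,y)=y-\mu x$ is bounded below on the union of the rays with any bounded set, and a network computes the fold on that union.

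First apply the operation to $[A,B]$ and the point of $[A,B]$ where $G=d$. We obtain a corner $D$ and a fold $\pi_1$. Put
\[
Q'=A+\frac{c-a}{d-a}(D-A).
\]
The segment $[A,Q']$ contains $D$ and lies on or below the line $AB$. So $\pi_1$ maps it affinely into $[A,B]$, and $G(\pi_1(Q'))=c$. Next apply the operation to the edge $[A,D]$ and the point $Q'$. We obtain a corner $C$ and a fold $\pi_2$. The function $G\circ\pi_1\circ\pi_2$ is affine on $[A,C]$, $[C,D]$ and $[D,B]$, takes the values $a,c,d,b$ at $A,C,D,B$, and agrees with $G$ on the other edges. This proves the claim.

\emph{Step 3.} Piecewise linear functions are dense in $\Y_1(\R)$ by \cite{HIIS20}. After a small perturbation, it suffices to approximate such a function $f$ with no zero slope and with distinct local extreme values $v_1,\dots,v_{m-1}$, listed from left to right. Take $T$ large, and let $v_0,v_m\in\{\pm T\}$ have the signs of $f$ near $-\infty$ and $+\infty$. Apply Step 2 to this sequence and Step 1 to the resulting chain.

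The functions $G(x,\psi(x))$ and $f(x)$ have the same sequence of local extreme values and the same infinite limits. Matching their intervals of strict monotonicity, we find $G\circ\gamma=f\circ\zeta$ for a nondecreasing piecewise linear surjection $\zeta:\R\to\R$. For $\delta>0$, choose an increasing piecewise linear homeomorphism $\zeta_\delta$ with $|\zeta_\delta-\zeta|\le\delta$ on $\R$. Then
\[
\sup_\R|G\circ\gamma\circ\zeta_\delta^{-1}-f|\le{\rm Lip}(f)\,\delta .
\]
Finally, removing one corner at a time, we can write $\zeta_\delta^{-1}$ as a composition of maps $t\mapsto c_0+c_1(t-s)_+-c_2(s-t)_+$ with $c_1,c_2>0$. Hence it is a network as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Lemma \ref{lem:first} gives $w_\sigma(n)\ge2n$.

We next show $w_{\ReLU}(n)\le2n$. By Lemma \ref{lem:two}, we may assume $n\ge2$. Write $f\in\Y_1(\R^n)$ as $rF(y/r)$, with $r$ and $y$ defined by \eqref{eq:ry} for $\ReLU$. Given $\varepsilon>0$, Theorem \ref{thm:compact}(1) provides $G\in N^{n+1}_{\ReLU}(\R^n)$ with $|F-G|\le\varepsilon$ on $K$. By Lemma \ref{lem:homog}(2) with $k=1$, the function $g=rG(y/r)$ is a $\ReLU$ network of width $\max(2n,n+2)=2n$. It satisfies $\|f-g\|_{\Y_1}\le n\varepsilon$.

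For a general $1$-sigmoidal $\sigma$ we dilate, as in \cite{HIIS22}. Put $\sigma_a(t)=\sigma(at)/a$ for $a>0$. Since $\sigma(t)-t_+$ is continuous and is $o(|t|)$ at infinity, we have $|\sigma_a(t)-t_+|\le\delta_a(1+|t|)$ on $\R$, where $\delta_a\to0$ as $a\to\infty$. Hence, for functions $h$ and $h_a$ of finite norm,
\[
\|\sigma_a(h_a)-h_+\|_{\Y_1}\le\delta_a(1+\|h_a\|_{\Y_1})+\|h_a-h\|_{\Y_1}.
\]
Replace $\ReLU$ by $\sigma_a$ throughout a network $g\in N^{2n}_{\ReLU}(\R^n)$. The result $g_a$ belongs to $N^{2n}_\sigma(\R^n)$, and induction over the layers shows that $\|g_a-g\|_{\Y_1}\to0$. Thus $w_\sigma(n)\le2n$.
\end{proof}

\section{Proof of Theorem \ref{thm:distance}}\label{s:distance}

Let $\sigma=\ReLU^k$ and $g\in N^{w,L}_\sigma(\R^n)$ with $L\ge2$. To prove the inequality, we may assume $\|f-g\|_{\Y_k}<\infty$. For $\theta\in S^{n-1}$, the function $t\mapsto g(t\theta)$ belongs to $N^{w,L}_\sigma(\R)$ and is $O(t^k)$ as $t\to\infty$. Since $d_L>k$ in Lemma \ref{lem:degree}, this function is constant for large $t$. Therefore
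\[
\|f-g\|_{\Y_k}\ge\lim_{t\to\infty}\frac{|f(t\theta)-g(t\theta)|}{1+t^k}=|f_\infty(\theta)|.
\]

Now let $w\ge n+2$. The rest of the argument is valid for all $k\ge1$. Given $\varepsilon>0$, we multiply $f$ by a cutoff function with values in $[0,1]$ that equals $1$ on a large ball. This gives $h\in C_{\rm c}(\R^n)$ with
\[
\|f-h\|_{\Y_k}\le\max_{S^{n-1}}|f_\infty|+\varepsilon .
\]
Choose $R$ with ${\rm supp}(h)\subset(-R,R)^n$, and use \eqref{eq:phi} to define
\[
\Psi(x)=\left(\phi\left(\frac{x_i+R}{2R}\right)\right)_{i=1}^n .
\]
Two layers of $n$ neurons compute $\Psi$. It maps $[-R,R]^n$ homeomorphically onto $[0,1]^n$, and it maps the complement of $(-R,R)^n$ to the boundary of $[0,1]^n$. Hence $h=H\circ\Psi$ on $\R^n$ for some $H\in C([0,1]^n)$. By Theorem \ref{thm:compact}(2), there is $G\in N^{n+2}_\sigma(\R^n)$ with $|G-H|\le\varepsilon$ on $[0,1]^n$.

The network $g=G\circ\Psi$ has width at most $n+2$ and at least two hidden layers, and $|g-h|\le\varepsilon$ on $\R^n$. Consequently
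\[
\|f-g\|_{\Y_k}\le\max_{S^{n-1}}|f_\infty|+2\varepsilon,
\]
which gives the asserted equality. \qed

\end{document}
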